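\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathcal{M}}
\def\L{\mathcal{L}}
\def\eps{\epsilon}
\def\lg{|\log\eps|}
\def\tmix{t_{\mathrm{mix}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{An Arrhenius Law for Langevin Sampling with Birth-death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The birth-death Langevin sampler is a particle method whose mean field equation converges at a rate that does not depend on the potential barriers. We determine how fast the particle system itself converges. Take a Morse potential on a torus, temperature $\eps$, and $N=e^{(a+o(1))/\eps}$ particles, where $a=0$ includes polynomial $N$. We prove that the mixing time is $e^{(\Theta(a)+o(1))/\eps}$, with an explicit $\Theta$, for $a=0$ and all but finitely many $a>0$. The exponent measures the accumulated ascent along a transition path, whereas the Langevin exponent measures only its highest point. As a result, birth-death never lowers the exponent of the total work, and it can make the mixing time an arbitrarily large power of that of the Langevin diffusion. We also prove that polynomially many particles do converge in time $O(\lg)$ if every global well is initially occupied. The same holds from any initial state after a preliminary phase with birth-death rates of order $\eps^{-2}$, and this order is optimal.
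\end{abstract}

\maketitle

\section{Introduction}

When a density $\pi\propto e^{-V}$ has well separated modes, the Langevin diffusion needs a time exponential in the barrier height to move between them. Lu, Lu and Nolen \cite{LLN} proposed to let many copies of the diffusion die and reproduce, so that their density formally solves
\begin{equation}\label{eq:pde}
\partial_t\rho=\nabla\cdot(\nabla\rho+\rho\nabla V)-\rho\Big(\log\frac{\rho}{\pi}-\int\rho\log\frac{\rho}{\pi}\,dx\Big).
\end{equation}
They proved that \eqref{eq:pde} inherits the log-Sobolev rate of the Langevin diffusion, and that from suitable initial data its asymptotic rate does not depend on $V$. For a double well of height $1/\eps$, with all mass initially in one well, they obtained convergence in time $O(\lg)$. They also gave an $N$-particle implementation, the birth-death Langevin sampler (BDLS), and left its analysis open.

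Equation \eqref{eq:pde} finds new modes by amplifying exponentially small tails, while a particle system has no mass below $1/N$. It is therefore unclear how much of the acceleration the algorithm retains. We settle this question at low temperature, for populations ranging from polynomial to exponential size.

\subsection{Contribution.}
Write $V=U/\eps$, and let $e^{(H_*+o(1))/\eps}$ be the relaxation time of the Langevin diffusion. Our main result, Theorem \ref{thm:main}, gives the exponent $\Theta(a)$ of the mixing time of BDLS in terms of $U$ and $a=\lim\eps\log N$. It holds in every fixed dimension and for any number of wells. Two consequences contrast with the mean field theory (Corollary \ref{cor:slow}).

First, $a+\Theta(a)\ge H_*$. The product of population size and mixing time is thus at least $e^{(H_*-o(1))/\eps}$, and the barrier disappears only when $N$ is itself this large. Second, BDLS can be exponentially slower than a single Langevin trajectory. For every $a<H_*$, an arbitrarily small uniform perturbation of $U$ makes $\Theta(a)$ as large as we like and leaves $H_*$ almost unchanged. The slowdown already occurs for the first test potential of \cite{LLN}, for which $H_*=5.5125$ and $\Theta(0)=10.025$.

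We then show when the mean field prediction does hold. Polynomially many particles converge by time $5\lg$ if a small fraction of them starts in each global well (Theorem \ref{thm:seed}). They converge by time $6\lg$ from any initial state if the birth-death rates are modified during one unit of time (Theorem \ref{thm:fast}). The modified rates have order $\eps^{-2}$, and no scheme with smaller rates and subexponentially many particles can remove the barrier (Proposition \ref{prop:opt}).

\subsection{Related works.}
The convergence theory for \eqref{eq:pde} has been improved in \cite{LSW}, which also studies kernelized equations, and for log-concave targets in \cite{CP}. These results concern infinitely many particles. The arguments for the limit $N\to\infty$ in \cite{LLN,PHHV} are formal and hold the time and the potential fixed. Pampel et al.\ \cite{PHHV} observed numerically an equilibration speed independent of the barrier. Tan and Lu \cite{TL} pointed out that BDLS is limited by the discovery of modes, and added an exploration step at a higher temperature. A related Metropolized sampler appears in \cite{LWZ}. We know of no earlier determination of the mixing time of BDLS, and of no earlier proof that its birth-death step can slow down mixing.

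The mechanism of the slowdown is known in population genetics. A large population does not settle on unfit intermediate types, so it must cross a fitness valley in one excursion \cite{WDFF}. Rigorous results for finitely many types are in \cite{BCS,EK}. Cerf \cite{Cerf} applied Freidlin--Wentzell theory to genetic algorithms, and \cite{JM} treats a Fleming--Viot system at low temperature. In our setting the state space is continuous, the selection depends on a kernel density estimate, and the equilibrium must be identified as $\pi$. The distance that enters $\Theta$ is the Agmon distance of the Witten Laplacian \cite{HS}, which is equivalent to the quasipotential of \cite{FW}.

The idea of Section \ref{sec:fast}, crossing barriers by branching in sparsely populated regions, comes from weighted ensemble and splitting methods \cite{HK,DD}. In fixed dimension, tempering can also give polynomial cost \cite{HIS}. Our aim there is to find out what birth-death can achieve with the Langevin moves left unchanged.

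\section{The particle system and the energy landscape}

\subsection{The birth-death Langevin sampler.}
Let $\T=\R^d/\ell\mathbb{Z}^d$ be a fixed torus. Let $U$ be a smooth function on $\T$ with nondegenerate critical points and $\min U=0$. Put $V=U/\eps$ and $\pi\propto e^{-V}$. Let $K$ be the periodization of the Gaussian density with covariance $h^2I$. For particles $x_1,\dots,x_N$ with empirical measure $\mu$, define
\begin{equation}\label{eq:rate}
\Lambda_i=\log\frac{K*\mu}{\pi}(x_i)-\int\log\frac{K*\mu}{\pi}\,d\mu .
\end{equation}
The sampler of \cite[Section 5]{LLN} is the following Markov process. The particles move independently according to $dx_i=-\nabla V(x_i)dt+\sqrt2\,dW_i$. If $\Lambda_i>0$, then at rate $\Lambda_i$ particle $i$ is replaced by a copy of a uniformly chosen other particle. If $\Lambda_i<0$, then at rate $|\Lambda_i|$ a uniformly chosen other particle is replaced by a copy of particle $i$.

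We let $\eps\to0$ and assume that
\begin{equation}\label{eq:A}
h=o(\sqrt\eps),\qquad |\log h|=O(\lg),\qquad N\ge\eps^{-3}h^{-2d},\qquad \eps\log N\to a\in[0,\infty).
\end{equation}
The first condition says that the kernel is narrower than the modes. With $\|\cdot\|$ denoting total variation distance, set
\[
D(t)=\sup_{x\in\T^N}\E_x\|K*\mu_t-\pi\|,\qquad \tmix(\eta)=\inf\{t:D(t)\le\eta\}.
\]
The function $D$ is nonincreasing by the Markov property.

\subsection{Two notions of barrier.}
We call the local minima of $U$ \emph{wells}. Let $\M$ be the set of wells and $\M_0$ the set of global minima. As $\eps\to0$, $\pi$ converges to $\sum_{m\in\M_0}w_m\delta_m$ with $w_m\propto\det\nabla^2U(m)^{-1/2}$.

For the Langevin diffusion the relevant quantities are
\[
H(x,y)=\inf_\gamma\max_\gamma U,\qquad H_*=\max_{m\in\M,\ m_*\in\M_0}\big(H(m,m_*)-U(m)\big),
\]
where $\gamma$ runs over paths from $x$ to $y$. Its spectral gap is $e^{-(H_*+o(1))/\eps}$ \cite{HKS}.

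For BDLS we need instead
\[
d_U(x,y)=\inf_\gamma\frac12\int|\nabla U(\gamma)|\,|d\gamma|,\qquad J(x,y)=\frac{U(x)+U(y)}2+d_U(x,y).
\]
In one dimension $J(x,y)-U(x)$ is the sum of all the climbs on the best route from $x$ to $y$. For wells $m,m'$ of height at most $b$, let
\[
J_b(m,m')=\min\Big\{\max_{1\le j\le k}J(m_{j-1},m_j):\ k\ge1,\ m_0=m,\ m_k=m',\ m_j\in\M,\ U(m_j)\le b\Big\}.
\]
So a route may be broken into stages, but only at wells of height at most $b$. Finally, define
\begin{equation}\label{eq:Theta}
\Theta(a)=\max_{m\in\M,\ m_*\in\M_0}\big(J_{U(m)+a}(m,m_*)-U(m)-a\big)_+ .
\end{equation}
This function is nonincreasing and right continuous. It can jump only where $a$ is a positive difference of two well heights. We write $\Theta(a-)$ for its left limit and set $\Theta(0-)=\Theta(0)$.

\section{Analysis of the particle system}

\subsection{The mixing time.}
Our main theorem is proved in Appendices \ref{app:lower} and \ref{app:upper}.

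\begin{thm}\label{thm:main}
Assume \eqref{eq:A} and let $0<\eta<\min_{m\in\M_0}w_m$. Then
\[
\Theta(a)\le\liminf_{\eps\to0}\eps\log\big(1+\tmix(\eta)\big)\le\limsup_{\eps\to0}\eps\log\big(1+\tmix(\eta)\big)\le\Theta(a-).
\]
In particular, the limit exists and equals $\Theta(a)$ for $a=0$ and for all but finitely many $a>0$.
\end{thm}

Here is the reason behind \eqref{eq:Theta}. Suppose that most particles sit at height $v$. A particle at $x$ with $k$ particles in its kernel window reproduces at a net rate of about
\[
\eps^{-1}\big(v+a-U(x)-\eps\log k\big).
\]
Since a particle counts itself, $k\ge1$. A particle in a well higher than $v+a$ is therefore killed long before it can attempt the next barrier. A lower well $m$ supports about $e^{(v+a-U(m))/\eps}$ particles, each of which travels to $m'$ at rate about $e^{-(J(m,m')-U(m))/\eps}$. The product of these two factors is $e^{-(J(m,m')-v-a)/\eps}$.

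The comparison with the Langevin diffusion is proved in Appendix \ref{app:land}.

\begin{cor}\label{cor:slow}
\begin{enumerate}[(i)]
\item We have $\Theta(a)\ge(H_*-a)_+$, with equality if $a\ge H_*$ or if $U$ has at most two wells. Hence $N(1+\tmix(\eta))\ge e^{(H_*-o(1))/\eps}$ in the setting of Theorem \ref{thm:main}.
\item Let $0\le a<H_*$, $\delta>0$ and $R>0$. There is a potential $\tilde U$ satisfying our assumptions, with $\max|\tilde U-U|\le\delta$, whose exponents satisfy $|\tilde H_*-H_*|\le2\delta$ and $\tilde\Theta(a)\ge R$.
\end{enumerate}
\end{cor}

The exponent does not depend on the bandwidth within the range \eqref{eq:A}. The lower bound also holds for the modified rates of \cite{LSW,PHHV}; see Remark \ref{rem:var}.

\subsection{Convergence once the global wells are occupied.}
Each well $m$ has a small neighborhood $W_m$, independent of $\eps$, which is defined in Appendix \ref{app:basic}. The next theorem is a finite particle counterpart of \cite[Theorem 3.3]{LLN}. It is proved in Appendices \ref{app:equil} and \ref{app:upper}.

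\begin{thm}\label{thm:seed}
Assume \eqref{eq:A}. Uniformly over initial states with at least $\eps^{-3}$ particles in $W_m$ for each $m\in\M_0$,
\[
\sup_{t\ge(a+5)\lg}\E\|K*\mu_t-\pi\|\longrightarrow0\qquad\text{as }\eps\to0 .
\]
\end{thm}

The initial proportions and the positions of all other particles are arbitrary. The constant $a+5$ does not depend on $U$.

\section{Illustrative examples}

\subsection{Double well.}
Let $U(x)=\cos^2(\pi x)$ on a circle of length $2$, as in \cite[Section 4.2]{LLN}. Then $H_*=1$ and $\Theta(a)=(1-a)_+$. For $a<1$ the mixing time is $e^{1/\eps}/N$, up to a subexponential factor. Birth-death thus divides the Langevin time by the number of particles. Since the limits $N\to\infty$ and $\eps\to0$ do not commute, this is consistent with the time $O(\lg)$ for \eqref{eq:pde}.

\subsection{Four wells.}
Let $U(x)=3+2.5\cos2x+0.5\sin x$ on a circle of length $4\pi$. Up to the constant, this is Example 1 of \cite{LLN}. The wells have heights $0,1,0,1$ and are separated by crests of height $5.5125$, so $H_*=5.5125$. Either route between the global wells has total ascent $5.5125+4.5125$. Therefore
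\[
\Theta(a)=\begin{cases}10.025-a,&0\le a<1,\\ (5.5125-a)_+,&a\ge1.\end{cases}
\]
With polynomially many particles, birth-death raises the mixing time to about the power $1.8$. The experiment in \cite{LLN} with $\eps=1$ and $N=100$ has $\eps\log N\approx4.6$, which lies beyond the jump.

\subsection{A rough ridge.}
Suppose that two global wells on a circle are separated, on each side, by $k$ crests of height $1$ with wells of height $1/2$ between them. Then $H_*=1$, while $\Theta(0)=(k+1)/2$.

\section{Removing the barrier with faster birth-death}\label{sec:fast}

Theorem \ref{thm:seed} reduces sampling to the task of occupying the global wells. The birth-death mechanism can do this too, if for a while it runs faster and aims at the uniform distribution. Fix $G\ge\max\{1,\max|\nabla U|\}$ and set
\[
h=\frac\eps G,\qquad N=\lceil h^{-(5d+14)}\rceil,\qquad
\Lambda^0_i=\frac{d+2}{h^2|\log h|}\Big(\log K*\mu(x_i)-\int\log K*\mu\,d\mu\Big).
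\]
Then \eqref{eq:A} holds with $a=0$, and $|\Lambda_i^0|=O(\eps^{-2})$.

\begin{thm}\label{thm:fast}
Run the sampler with the rates $\Lambda_i^0$ for $t\le1$ and with the rates \eqref{eq:rate} afterwards, keeping the Langevin moves unchanged throughout. Then $\sup_{t\ge6\lg}D(t)\to0$ as $\eps\to0$.
\end{thm}

Both the number of particles and the expected number of birth-death events up to time $6\lg$ are polynomial in $1/\eps$. The order of the rates cannot be reduced.

\begin{prop}\label{prop:opt}
Let $\log N=o(1/\eps)$. Consider any system of $N$ Langevin particles in which particle $i$ is replaced by a copy of particle $j$ at a predictable rate $r_{ij}(t)$, where $\sum_ir_{ij}(t)=o(\eps^{-2})$ uniformly. Start all particles at a well $m$. There is $c>0$ such that, with probability tending to one, no particle leaves the basin of attraction of $m$ before time $e^{c/\eps}$.
\end{prop}

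Both statements are proved in Appendix \ref{app:fast}.

\section{Conclusion}
With finitely many particles, birth-death balances the occupied modes quickly, but it also removes the particles in high wells through which new modes would be reached. Formula \eqref{eq:Theta} gives the net effect. Our results are for continuous time and a fixed compact state space. The prefactor of the mixing time, the behavior at the jumps of $\Theta$, and populations smaller than \eqref{eq:A} allows remain open.

\appendix

\section{Properties of the landscape}\label{app:land}

Put $Q(x,y)=J(x,y)-U(x)$. This function is continuous and satisfies the triangle inequality, and $J$ is symmetric. Along any path, $\int|\nabla U||d\gamma|$ is at least the total variation of $U$. Hence $J\ge H$, and in particular $Q(x,y)\ge(U(y)-U(x))_+$.

\begin{lem}\label{lem:land}
(i) For every $x$ there is a well $m$ with $Q(x,m)=0$. For such a well, $U(m)\le U(x)=J(m,x)$. If $x$ is in the closure of $\{U<v\}$, one can choose $U(m)<v$.

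(ii) $J_b(m,m')\ge H(m,m')$, with equality if $b\ge H(m,m')$.
\end{lem}

\begin{proof}
(i) Following the gradient flow shows that $Q(\cdot,m)=0$ on the basin of attraction of $m$. There are finitely many basins and their union is dense. The claims follow by continuity.

(ii) The inequality follows from $J\ge H$. Suppose that $b\ge H(m,m')$, and take $u>H(m,m')$ such that no well has height in $(H(m,m'),u]$. Choose a path from $m$ to $m'$ in $\{U\le u\}$. It is covered by the closed sets $\{Q(\cdot,n)=0\}$, where $n$ runs over the wells of height at most $b$. By connectedness, there is a chain of such wells from $m$ to $m'$ in which consecutive sets meet on the path. If $x$ is a meeting point for $n$ and $n'$, then $J(n,n')\le J(n,x)+Q(x,n')=U(x)\le u$. Now let $u\downarrow H(m,m')$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:slow}]
The inequality in (i), and the equality for $a\ge H_*$, follow from Lemma \ref{lem:land}(ii). If there are only two wells and $m\ne m_*$, both have height at most $U(m)+a$. Then $J_{U(m)+a}(m,m_*)=J_\infty(m,m_*)=H(m,m_*)$.

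For (ii), let $m,m_*$ attain $H_*$. Choose an interval $I=[u_1,u_2]\subset(U(m)+a,U(m)+H_*)$ of regular values of $U$, of length at most $\delta/2$. Let $g$ be a smooth function that is the identity outside a compact subset of $(u_1,u_2)$, maps $I$ into $I$, and has variation larger than $M+1$ along some finite partition of $I$. Obtain a Morse function $\tilde U$ from $g\circ U$ by a small perturbation supported in $U^{-1}(I)$. If the perturbation is small enough, then $|\tilde U-U|\le\delta$, $\tilde U>U(m)+a$ on $U^{-1}(I)$, and $\tilde U$ has variation at least $M$ along every path on which $U$ crosses $I$.

The two potentials have the same wells of height at most $U(m)+a$. Since $m$ and $m_*$ lie in different components of $\{U<u_2\}$, every chain of these wells from $m$ to $m_*$ has a step between two different components. For that step $\tilde J\ge M/2$. Thus $\tilde\Theta(a)\ge M/2-U(m)-a$, which exceeds $R$ for large $M$. Finally, Lemma \ref{lem:land}(i) gives $H_*=\max_{x\in\T,\,m_*\in\M_0}(H(x,m_*)-U(x))$, and this changes by at most $2\delta$.
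\end{proof}

Let $L=\eps\Delta-\nabla U\cdot\nabla$. For smooth $\psi$,
\begin{equation}\label{eq:exp}
e^{-\psi/\eps}Le^{\psi/\eps}=\eps^{-1}\big(|\nabla\psi|^2-\nabla U\cdot\nabla\psi\big)+\Delta\psi .
\end{equation}
In the lower bound, the term $\Delta\psi$ has the same order as the birth-death rate. The next lemma removes it.

\begin{lem}\label{lem:smooth}
Let $\emptyset\neq\mathcal C\subset\M$, $\psi_0=\min_{n\in\mathcal C}J(n,\cdot)$ and $\delta>0$. There is a smooth $\psi$, independent of $\eps$, such that $|\psi-\psi_0|\le\delta$ and
\[
\limsup_{\eps\to0}\ \max_{\T}\ e^{-\psi/\eps}Le^{\psi/\eps}\le0 .
\]
\end{lem}

\begin{proof}
Write $\psi_0=U/2+\varphi_0$. Then $|\varphi_0(x)-\varphi_0(y)|\le d_U(x,y)$, so $|\nabla\varphi_0|\le|\nabla U|/2$ almost everywhere. Fix a small $\delta'>0$. Compose $\varphi_0$ with a $1$-Lipschitz function that is within $\delta'$ of the identity and is constant near each of the values that $\varphi_0$ takes at the critical points of $U$. The composition is constant near every critical point. Multiply it by $1-\delta'$ and mollify at a small scale. Since $|\nabla U|$ is continuous and bounded below away from the critical points, the resulting smooth function $\varphi_1$ satisfies $|\nabla\varphi_1|\le|\nabla U|/2$ everywhere. Equivalently, $\psi_1=U/2+\varphi_1$ satisfies $|\nabla\psi_1|^2\le\nabla U\cdot\nabla\psi_1$.

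By Sard's theorem the critical values of $\psi_1$ form a compact null set. Choose a smooth $\chi$ with $\chi(0)=0$ and $0\le\chi'\le1-\delta'$, such that $\chi'=0$ on this set and $\chi'=1-\delta'$ outside a set of measure $\delta'$. Put $\psi=\chi\circ\psi_1$. Then $|\psi-\psi_0|\le\delta$ if $\delta'$ is small, and
\[
|\nabla\psi|^2-\nabla U\cdot\nabla\psi\le-P,\qquad P:=\chi'(\psi_1)\big(1-\chi'(\psi_1)\big)|\nabla\psi_1|^2\ge0 .
\]
Where $P=0$ we have $\chi'(\psi_1)=0$. Since $\chi'\ge0$, also $\chi''(\psi_1)=0$ there, and so $\Delta\psi=0$. By compactness, $P$ has a positive lower bound on $\{\Delta\psi\ge\alpha\}$ for each $\alpha>0$. The claim follows from \eqref{eq:exp}.
\end{proof}

\section{Basic estimates for the particle system}\label{app:basic}

From now on $\eps$ is small. Positive constants $c,C$ do not depend on $\eps$ or on the state. We write $\nu(f)=\int f\,d\nu$.

\subsection{The kernel.}
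With $|x|$ the distance to $0$ in $\T$, $K(x)$ is comparable to $h^{-d}e^{-|x|^2/2h^2}$. The following covering argument is standard in kernel regression; see \cite{DW}. Partition $\T$ into cubes $A$ with side in $[h/2,h]$. For any probability measure $\nu$ we have $K*\nu\ge ch^{-d}\nu(A)$ on $A$. Hence, for $f\ge0$,
\begin{equation}\label{eq:cell}
\nu\Big(\frac f{K*\nu}\Big)\le Ch^d\sum_A\sup_Af .
\end{equation}
Taking $f=1$ and $f=K(x-\cdot)$ gives
\begin{equation}\label{eq:ker}
\nu\Big(\frac1{K*\nu}\Big)\le C,\qquad\sup_x\int\frac{K(x-y)}{K*\nu(y)}\,\nu(dy)\le C .
\end{equation}
Since $K*\nu\le Ch^{-d}$, it follows that
\begin{equation}\label{eq:logker}
\nu(\log K*\nu)\ge-C,\qquad\nu(\log^2K*\nu)\le C\lg^2 .
\end{equation}

\subsection{The generator.}
Until Appendix \ref{app:fast} we use the time $s=t/\eps$. Each particle then diffuses with generator $L$, and particle $i$ is replaced by a copy of $j\ne i$ at rate
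\[
q_{ij}=\frac{\lambda_i^++\lambda_j^-}{N-1},\qquad\lambda_i=\eps\Lambda_i .
\]
As $ch^{-d}/N\le K*\mu(x_i)\le Ch^{-d}$, we have $|\lambda_i|\le B$ for a constant $B$. We construct the process by giving each label $i$ its own Brownian motion and its own Poisson clock of rate $2B$, all independent. When the clock of $i$ rings, $i$ is replaced by a copy of $j$ with probability $q_{ij}/2B$.

Let $\L$ be the generator of the system, and let $S_f=\sum_if(x_i)$. Using $\sum_i\lambda_i^+=\sum_i\lambda_i^-$, we find
\begin{equation}\label{eq:gen}
\L S_f=\sum_i\big(Lf(x_i)+g_if(x_i)\big),\qquad g_i=-\frac N{N-1}\lambda_i .
\end{equation}
By \eqref{eq:logker},
\begin{equation}\label{eq:g}
g_i=\mu(U)-U(x_i)-\eps\log K*\mu(x_i)+e_i,\qquad-C\eps\le e_i\le C\eps\lg .
\end{equation}

Call a semimartingale $S$ a \emph{count} if $0\le S\le CN$, its jumps are bounded by $C$, its drift $\mathsf b$ satisfies $|\mathsf b|\le CN$, and the predictable quadratic variation of its martingale part grows at rate at most $CS$. If $f\ge0$ is $C^2$ and independent of $\eps$, then $S_f$ is a count. Indeed, $|\nabla f|^2\le Cf$, $(f(x)-f(y))^2\le C(f(x)+f(y))$ and $q_{ij}\le C/N$. For any count, It\^o's formula gives
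\begin{equation}\label{eq:ito}
\big|\text{drift of }\phi(S)-\phi'(S)\mathsf b\big|\le CS\sup_{y\ge0,\,|y-S|\le C}|\phi''(y)| .
\end{equation}

\begin{lem}\label{lem:trap}
Let $S$ be a count, $\sigma$ a stopping time, $0<\gamma\le1$ and $0\le y_1<y_2$. Suppose that $S_0\ge y_2$, and that before $\sigma$ we have $\mathsf b\ge\gamma S$ whenever $S\in[y_1,y_2]$. Then $S$ falls below $y_1$ before $T\wedge\sigma$ with probability at most $(1+CNT)e^{-c\gamma(y_2-y_1)}$. The same bound holds for exceeding $y_2$ if $S_0\le y_1$ and $\mathsf b\le-\gamma S$ on $[y_1,y_2]$.
\end{lem}

\begin{proof}
Take $\vartheta=c\gamma$ with $c$ small. By \eqref{eq:ito}, $e^{-\vartheta(S-y_2)}$ has nonpositive drift when $S\in[y_1,y_2]$, and drift at most $CN$ when $S>y_2$. Apply optional stopping. For the second claim use $e^{\vartheta(S-y_1)}$.
\end{proof}

An event is \emph{negligible} if its probability is $o(e^{-A/\eps})$ for every $A$. A property \emph{persists} if, for every fixed $A$, it holds throughout the next $e^{A/\eps}$ units of time outside a negligible event. Lemma \ref{lem:trap} gives persistence whenever $\gamma(y_2-y_1)\ge c\eps^{-2}$.

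\begin{lem}\label{lem:energy}
Let $0<b_1<b_2$, where $[b_1,b_2]$ contains no critical value of $U$. If $\mu_0(U)\le b_1$, then $\mu(U)\le b_2$ persists.
\end{lem}

\begin{proof}
By \eqref{eq:logker}, \eqref{eq:gen} and \eqref{eq:g},
\[
\L\mu(U)=-\mu\big(|\nabla U|^2+(U-\mu(U))^2\big)+o(1).
\]
The function $|\nabla U(x)|^2+(U(x)-u)^2$ has a positive minimum on $\T\times[b_1,b_2]$. Apply Lemma \ref{lem:trap} to $S_U$ on $[Nb_1,Nb_2]$ with a constant $\gamma$.
\end{proof}

\subsection{Growth in a well.}
For $m\in\M$, let $B_m$ be the component of $\{U<U(m)+\delta_0\}$ containing $m$. We fix $\delta_0>0$ so small that:
\begin{itemize}
\item the closures of the $B_m$ are disjoint, and distinct well heights differ by more than $\delta_0$;
\item on $B_m$, $U$ agrees with a function on $\R^d$ whose Hessian lies between $cI$ and $CI$;
\item $|\nabla U|^2\ge\delta_0(U-U(m))$ on $B_m$.
\end{itemize}
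Then $B_m$ lies in the basin of $m$, so $Q(\cdot,m)=0$ on $B_m$. Define
\[
f_m=\Big(1-\frac{U-U(m)}{\delta_0}\Big)^3\mathbf 1_{B_m},\qquad S_m=S_{f_m},\qquad W_m=\{f_m>1/2\}.
\]

\begin{lem}\label{lem:growth}
There is $c_0>0$ such that, with $n_*=c_0Nh^d$, for every well $m$ and every state with $S_m>0$,
\[
\L S_m\ge S_m\min\Big\{1,\ \mu(U)-U(m)+\eps+\eps\log\frac{n_*}{S_m}\Big\}.
\]
\end{lem}

\begin{proof}
Put $w=U-U(m)$. Since $f_m$ is a convex decreasing function of $w$,
\[
Lf_m\ge\frac{3(\delta_0w-C\eps)}{\delta_0-w}f_m\qquad\text{on }B_m .
\]
Fix $\delta_1>0$ so small that the fraction is at least $2B+1$ for $w\ge\delta_0-\delta_1$. As $|g_i|\le2B$, a particle in this range contributes at least $f_m(x_i)$ to \eqref{eq:gen}.

For any other particle in $B_m$ we have $Lf_m(x_i)\ge(w(x_i)-C\eps)f_m(x_i)$. Moreover, $f_m\ge c$ within distance $c$ of $x_i$. Therefore
\[
K*\mu(x_i)\le Ch^{-d}\big(S_m/N+e^{-c/h^2}\big)\le CS_m/(Nh^d),
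\]
where we used $S_m\ge f_m(x_i)\ge c$ and $Ne^{-c/h^2}\to0$. Insert this in \eqref{eq:g} and take $c_0$ small. Particles outside $B_m$ contribute zero.
\end{proof}

By \eqref{eq:A}, $\eps^3n_*\to\infty$ and $\eps\log n_*\to a$. Lemmas \ref{lem:trap} and \ref{lem:growth} show that, for $m\in\M_0$ and $c\eps^{-3}\le y\le n_*$,
\begin{equation}\label{eq:persist}
\text{once }S_m\ge y,\text{ the bound }S_m\ge y/2\text{ persists.}
\end{equation}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of the first inequality in Theorem \ref{thm:main}]
We may assume that $\theta:=\Theta(a)>0$. Let $m,m_*$ attain the maximum in \eqref{eq:Theta} and put $b=U(m)+a$, so that $J_b(m,m_*)=b+\theta$. Define
\[
\mathcal C=\{n\in\M:\ U(n)\le b,\ J_b(m,n)<b+\theta\},\qquad\psi_0=\min_{n\in\mathcal C}J(n,\cdot).
\]
Then $m\in\mathcal C$ and $m_*\notin\mathcal C$. If $n\notin\mathcal C$ is a well of height at most $b$, then $\psi_0(n)\ge b+\theta$, since otherwise a chain could be extended to $n$. By the triangle inequality, $\psi_0(x)\ge b+\theta$ whenever $Q(x,n)=0$. In particular this holds on $B_{m_*}$.

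Take $\delta>0$ so small that $(b,b+3\delta]$ and $(U(m),U(m)+\delta]$ contain no critical value. If $U(x)\le b+3\delta$, Lemma \ref{lem:land}(i) gives a well $n$ with $Q(x,n)=0$ and $U(n)\le b$. Either $n\notin\mathcal C$, or $\psi_0(x)\le J(n,x)=U(x)$. Thus
\begin{equation}\label{eq:dich}
U(x)\le b+3\delta\ \text{ and }\ \psi_0(x)<b+\theta\quad\Longrightarrow\quad\psi_0(x)\le U(x).
\end{equation}

Start all particles at $m$. Let $\tau$ be the first time a particle reaches $\{\psi_0\ge b+\theta\}$, and let $\sigma$ be the first time $\mu(U)>U(m)+\delta$. Take $\psi$ from Lemma \ref{lem:smooth} and put $F=e^{\psi/\eps}$. Before $\tau\wedge\sigma$, \eqref{eq:g} gives
\[
\frac{LF}F(x_i)+g_i\le\min\big\{C,\ U(m)+2\delta-U(x_i)-\eps\log K*\mu(x_i)\big\}.
\]
Suppose that the left side is positive for particle $i$. Then
\[
e^{U(x_i)/\eps}\le e^{(U(m)+2\delta)/\eps}\big/K*\mu(x_i).
\]
Since $K*\mu(x_i)\ge1/N\ge e^{-(a+\delta)/\eps}$, this forces $U(x_i)\le b+3\delta$. By \eqref{eq:dich}, $\psi(x_i)\le U(x_i)+\delta$, and so $F(x_i)\le e^{(U(m)+3\delta)/\eps}/K*\mu(x_i)$. Summing over such particles and using \eqref{eq:ker}, we obtain
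\[
\L S_F\le CNe^{(U(m)+3\delta)/\eps}\le e^{(b+4\delta)/\eps}\qquad\text{before }\tau\wedge\sigma .
\]
Initially $S_F\le e^{(b+4\delta)/\eps}$, while $S_F\ge e^{(b+\theta-\delta)/\eps}$ at time $\tau$. With $T=e^{(\theta-6\delta)/\eps}$ and $6\delta<\theta$, optional stopping gives
\[
\P(\tau\le T\wedge\sigma)\le(1+T)e^{(5\delta-\theta)/\eps}\to0 .
\]
By Lemma \ref{lem:energy}, $\P(\sigma\le T)\to0$ as well. So with probability tending to one, $B_{m_*}$ is empty at time $T$. In that case $K*\mu$ gives mass $o(1)$ to $W_{m_*}$, whereas $\pi(W_{m_*})\to w_{m_*}>\eta$. Hence $\tmix(\eta)\ge\eps T$ for small $\eps$. Let $\delta\to0$.
\end{proof}

\begin{rem}\label{rem:var}
This proof and that of Lemma \ref{lem:energy} use \eqref{eq:g} only with $e_i=o(1)$. They therefore apply to all centered rates that differ from \eqref{eq:rate} by $o(1/\eps)$ uniformly. One example is the rate of \cite{LSW}, whose extra term $K*(\mu/K*\mu)-1$ is bounded by \eqref{eq:ker}. Another is the rate of \cite{PHHV}, which uses $K*\pi$ in place of $\pi$. Indeed, $|\log(K*\pi/\pi)|\le C(h/\eps+h^2/\eps^2)=o(1/\eps)$.
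\end{rem}

\section{Equilibration among the global wells}\label{app:equil}

In this appendix $m$ ranges over $\M_0$. Call a state \emph{seeded} if $S_m\ge\eps^{-3}/4$ for all $m$.

\begin{prop}\label{prop:equil}
Let $s_\eps=(a+5)\eps^{-1}\lg$. Then $\E\|K*\mu_{s_\eps}-\pi\|\to0$, uniformly over seeded initial states.
\end{prop}

\begin{proof}
\emph{Step 1: the wells fill.} Put $z=1+\log(n_*/S_m)$. While $\eps^{-3}/8\le S_m\le n_*$, we have $1\le z\le(a+1)/\eps$. In this range Lemma \ref{lem:growth} and \eqref{eq:ito} give
\[
\L z\le-\min\{1,\eps z\}+C\eps^3\le-\eps z/(a+2).
\]
So $e^{\eps s/(a+2)}z$, stopped when $S_m$ leaves the range, is a nonnegative supermartingale. The probability of remaining in the range until $s_1=(a+3)\eps^{-1}\lg$ is therefore at most $(a+1)\eps^{1/(a+2)}$. By \eqref{eq:persist}, with probability $1-o(1)$ all $S_m$ are at least $n_*/2$ at time $s_1$.

We restart the clock from such a state. The bounds $S_m\ge n_*/4$ persist, and it remains to prove convergence at time $s_2=2\eps^{-1}\lg$.

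\emph{Step 2: the population concentrates.} Fix $u_1\in(0,1)$ below the least positive critical value, so that $|\nabla U|^2\ge cU$ on $\{U\le u_1\}$. Put $b_2=u_1/16$. While $\mu(U)\ge b_2/2$ and $S_m\ge n_*/4$, Lemma \ref{lem:growth} gives $\L\log S_m\ge b_2/4$. Since $\log(N/n_*)=O(\lg)$, the first of these two conditions to fail does so after a mean time $O(\lg)$. By Lemma \ref{lem:energy}, with probability $1-o(1)$ we have $\mu(U)\le b_2$ throughout $[\eps^{-1},\eps^{-2}]$.

Fix $\beta\in(0,1/2]$ with $\beta|\Delta U|\le u_1/8$, and let $F=e^{\beta U/\eps}$. Suppose that $\mu(U)\le b_2$. If $F(x_i)K*\mu(x_i)\ge1$, then \eqref{eq:exp} and \eqref{eq:g} give, at $x_i$,
\[
\frac{LF}F+g_i\le\frac{u_1}4-\frac U2-\frac{\beta|\nabla U|^2}{2\eps}.
\]
The right side is at most $-u_1/4$ unless $U(x_i)\le C\eps$, in which case $F(x_i)\le C$. The remaining particles have $F(x_i)<1/K*\mu(x_i)$, and $LF/F+g_i\le C$ always. By \eqref{eq:ker},
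\[
\L\mu(F)\le-c\,\mu(F)+C\qquad\text{whenever }\mu(U)\le b_2 .
\]
Since $F\le e^{C/\eps}$, there is a time $s_0=C/\eps$ at which $\mu(F)$ has bounded expectation on the event that $\mu(U)\le b_2$ throughout $[\eps^{-1},s_0]$. By optional stopping, $\mu(F)\le\eps^{-3}$ on $[s_0,\eps^{-2}]$ with probability $1-o(1)$.

Call a state \emph{good} if $\mu(F)\le\eps^{-3}$ and all $S_m\ge n_*/4$. We have shown that the state is good throughout $[s_0,s_2]$ with probability $1-o(1)$.

\emph{Step 3: an equation for the masses.} Let $\chi_m:\T\to[0,1]$ be smooth, equal to $1$ on $W_m$ and supported in $B_m$. Put
\[
p_m=\mu(\chi_m),\quad\mu^m=\frac{\chi_m\mu}{p_m},\quad\pi^m=\pi(\,\cdot\,|B_m),\quad z_m=\log\frac{p_m}{\pi(B_m)} .
\]
For a probability measure $\nu$ on $B_m$, put $l_\nu=\log(K*\nu/\pi^m)$ and $\Phi_m(\nu)=\nu(l_\nu)$.

In a good state the mass of $\mu$ outside $\bigcup_mW_m$ is at most $e^{-c/\eps}$. Hence $p_m\ge ch^d$ and $\mu^m(F)\le\eps^{-C}$, which gives $\mu^m((U/\eps)^2)\le C\lg^2$. Together with \eqref{eq:logker}, this shows that
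\begin{equation}\label{eq:good}
|z_m|+\|l_{\mu^m}\|_{L^2(\mu^m)}+|\bar\Lambda|\le C\lg,\qquad\bar\Lambda:=\mu\Big(\log\frac{K*\mu}\pi\Big).
\end{equation}
On $B_m$ we have $0\le K*\mu-p_mK*\mu^m\le e^{-c/\eps}$, because the other sets $W_{m'}$ are at a positive distance and $h^2=o(\eps)$. By \eqref{eq:ker},
\[
\mu^m\Big(\log\frac{K*\mu}\pi\Big)=z_m+\Phi_m(\mu^m)+O(e^{-c/\eps}).
\]
Also $\mu(L\chi_m)=O(e^{-c/\eps})$ and $Np_m\ge\eps^{-3}$. So \eqref{eq:gen} and \eqref{eq:ito} give, in good states,
\begin{equation}\label{eq:mass}
\L z_m=-\eps\big(z_m+\Phi_m(\mu^m)-\bar\Lambda\big)+O(\eps^3).
\end{equation}
The martingale part of $z_m$ has quadratic variation rate $O(\eps^3)$.

\emph{Step 4: local equilibrium.} Start from any good state, let $\zeta$ be the exit time from the good states, and let $T=\eps^{-1/2}$. We claim that, uniformly in the initial state,
\begin{equation}\label{eq:local}
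\E\big[\,|\Phi_m(\mu^m_T)|+\|K*\mu^m_T-\pi^m\|\,;\ \zeta>T\big]\to0 .
\end{equation}
We prove this by comparing $\mu_T^m$ with an independent sample.

Let $\mathcal I$ be the set of labels initially in $W_m$, and let $n=|\mathcal I|$. Then $n\ge cNh^d$ and $n=Np_m(0)(1+O(e^{-c/\eps}))$. For $i\in\mathcal I$, let $\xi_i$ be the diffusion without jumps that starts at $x_i(0)$ and is driven by the Brownian motion of $i$.

On $B_m$ we have $Le^{U/2\eps}\le C$. So $\xi_i$ leaves $B_m$ before $T$ with probability at most $e^{-c/\eps}$. Until then it coincides with the diffusion in the uniformly convex extension of $U$. For that diffusion, the laws at time $T$ from two points $x,y$ have relative entropy at most $Ce^{-cT}|x-y|^2/\eps$, by the log-Harnack inequality \cite[Section 5.6]{BGL}. Its invariant law is within $e^{-c/\eps}$ of $\pi^m$. By Pinsker's inequality, the law of $\xi_i(T)$ is thus within $\eps$ of $\pi^m$. We can therefore construct independent $Y_i\sim\pi^m$, $i\in\mathcal I$, with $\P(Y_i=\xi_i(T)\in W_m)\ge1-2\eps$. Let $\nu$ be their empirical measure.

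We have $\lambda_i^+\le U(x_i)+C\eps\lg$. In a good state, Jensen's inequality bounds the average of $U(x_i)$ over any set of at least $n$ labels by $(\eps/\beta)\log(N\mu(F)/n)\le C\eps\lg$. So the labels in $\mathcal I$ are replaced at total rate at most
\[
\sum_{i\in\mathcal I}\lambda_i^++\frac n{N-1}\sum_j\lambda_j^+\le Cn\eps\lg .
\]
Let $n'$ be the number of $i\in\mathcal I$ for which $x_i(T)=Y_i\in W_m$ fails. It follows that $\E[n'/n;\zeta>T]\le C\sqrt\eps\lg$. The measures $Np_m(T)\mu^m_T$ and $n\nu$ have a common part of mass $n-n'$. Hence
\[
\Delta:=\|\mu^m_T-\nu\|\le n'/n+|\log(Np_m(T)/n)| .
\]
By \eqref{eq:good} and \eqref{eq:mass}, the last term also has expectation at most $C\sqrt\eps\lg$ on $\{\zeta>T\}$. Thus $\E[\Delta;\zeta>T]\le C\sqrt\eps\lg$.

Next we show that $\Phi_m$ is stable. Write $\nu'=\mu^m_T$ and $\omega=\nu\wedge\nu'$. Then
\[
\Phi_m(\nu)-\Phi_m(\nu')=\int\log\frac{K*\nu}{K*\nu'}\,d\omega+\int l_\nu\,d(\nu-\omega)-\int l_{\nu'}\,d(\nu'-\omega).
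\]
The first integral is at most $\nu'\big(K*(\nu-\omega)/K*\nu'\big)$, which is at most $C\Delta$ by \eqref{eq:ker}. By symmetry it is at least $-C\Delta$. Therefore
\begin{equation}\label{eq:stab}
|\Phi_m(\nu)-\Phi_m(\nu')|\le C\Delta+\sqrt\Delta\,\big(\|l_\nu\|_{L^2(\nu)}+\|l_{\nu'}\|_{L^2(\nu')}\big).
\end{equation}

It remains to treat the independent sample. Fix $i\in\mathcal I$ and let $\varrho=K*\nu(Y_i)/\pi^m(Y_i)$. Since $\pi^m(x)\le C\eps^{-d/2}e^{-c|x-m|^2/\eps}$ and $h\le\sqrt\eps$, \eqref{eq:cell} gives $\E[1/\varrho]\le C$. In the other direction,
\[
\log\varrho\le\log\big(\eps^{d/2}K*\nu(Y_i)\big)+U(Y_i)/\eps+C .
\]
By \eqref{eq:A}, $\max K/n\le C\eps^3$. So $\eps^{d/2}K*\nu(Y_i)$ has bounded mean, and $U(Y_i)/\eps$ has bounded second moment. Hence
\[
\E\|l_\nu\|^2_{L^2(\nu)}=\E\log^2\varrho\le C .
\]
Given $Y_i=y$, the variable $K*\nu(y)$ has mean $K(0)/n+(1-1/n)K*\pi^m(y)$ and variance at most $C\eps^3K*\pi^m(y)$. Since $h=o(\sqrt\eps)$, both $\eps^{d/2}\pi^m(m+\sqrt\eps\,\cdot)$ and $\eps^{d/2}K*\pi^m(m+\sqrt\eps\,\cdot)$ converge locally uniformly to the same Gaussian density. So $\varrho\to1$ in probability, and $\E|\Phi_m(\nu)|\le\E|\log\varrho|\to0$ by uniform integrability. Similarly,
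\[
\E\|K*\nu-\pi^m\|\le C(\max K/n)^{1/2}+\|K*\pi^m-\pi^m\|\to0 .
\]
Combining these limits with \eqref{eq:good}, \eqref{eq:stab}, the bound on $\E[\Delta;\zeta>T]$ and the Cauchy--Schwarz inequality proves \eqref{eq:local}.

\emph{Step 5: the masses converge.} Return to the process of Step 2, and now let $\zeta$ be the first time after $s_0$ at which the state is not good. By \eqref{eq:local} and the Markov property at time $s-T$, we have $\E[|\Phi_m(\mu^m_s)|;\zeta>s]=o(1)$ uniformly for $s\in[s_0+T,s_2]$. In the drift \eqref{eq:mass} of $z_m-z_{m'}$ the term $\bar\Lambda$ cancels. Duhamel's formula on $[s_0+T,s_2]$, with the integrands set to zero after $\zeta$, gives
\[
\E\big[|z_m(s_2)-z_{m'}(s_2)|;\ \zeta>s_2\big]\le C\lg\,e^{-\eps(s_2-s_0-T)}+o(1)+C\eps\to0 .
\]
Here the term $C\eps$ bounds the martingale. Since $\sum_mp_m$ and $\sum_m\pi(B_m)$ both tend to one, $p_m(s_2)-\pi(B_m)\to0$ in probability. Together with the second term in \eqref{eq:local} and $\P(\zeta>s_2)\to1$, this proves the proposition.
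\end{proof}

\section{Proof of the upper bound}\label{app:upper}

We first estimate the chance that some particle reaches a given well, and then the chance that its descendants fill the well.

\begin{lem}\label{lem:migrate}
For each $\delta>0$ there are $T,c>0$ such that the following holds for small $\eps$, every $m\in\M$ and every $q\ge0$. If at least $k$ particles start at points with $Q(\cdot,m)\le q$, then some particle enters $W_m$ by time $T$ with probability at least $c\min\{1,ke^{-(q+\delta)/\eps}\}$.
\end{lem}

\begin{proof}
We use the Freidlin--Wentzell lower bound \cite[Chapters 4 and 5]{FW}. It says that the diffusion with generator $L$ stays in a tube of fixed width around a path $\gamma$ on $[0,T]$ with probability at least $e^{-(I(\gamma)+o(1))/\eps}$, where $I(\gamma)=\frac14\int_0^T|\dot\gamma+\nabla U(\gamma)|^2ds$. The bound is uniform over starting points and over paths of bounded action.

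If a path from $x$ to $m$ is traversed at speed $|\nabla U|+\alpha$, its action is at most
\[
\frac{U(m)-U(x)}2+\frac12\int|\nabla U|\,|d\gamma|+\frac\alpha4\operatorname{length}(\gamma).
\]
So there are paths with action arbitrarily close to $Q(x,m)$. Choose such paths from a finite net of starting points, join every other point to the net by a short segment, and let each path rest once it reaches $m$. This gives a $T$ such that the diffusion from any $x$ enters $W_m$ by time $T$ with probability at least $e^{-(Q(x,m)+\delta)/\eps}$.

A particle follows its own diffusion on $[0,T]$ if its clock does not ring, which has probability $e^{-2BT}$. The clocks and Brownian motions are independent, so the $k$ particles give independent trials.
\end{proof}

For a well height $v$, let $\sigma_v$ be the first time a particle lies in the closure of $\{U<v\}$. Thus $\sigma_0=\infty$, and $\mu(U)\ge v$ before $\sigma_v$. Call a well $m$ \emph{viable at level $v$} if $U(m)=v$ or $v<U(m)<v+a$. For such a well put
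\[
n_m=n_*e^{-(U(m)-v)/\eps}.
\]
Then $n_m\ge\eps^{-3}$ and $\eps\log n_m\to v+a-U(m)$. We say that $m$ is \emph{filled} when $S_m\ge n_m$.

\begin{lem}\label{lem:fill}
Let $m$ be viable at level $v$. If initially $S_m\ge1/2$, then with probability at least $c\eps$, either $m$ is filled or $\sigma_v$ occurs by time $\eps^{-5}$. Once $m$ is filled, $S_m\ge n_m/2$ persists until $\sigma_v$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:growth}, $\L S_m\ge\eps S_m$ before $\sigma_v$ whenever $S_m\le n_m$. The second claim therefore follows from Lemma \ref{lem:trap}.

Let $\tau$ be the minimum of $\sigma_v$ and the exit time of $S_m$ from $(1/4,n_m)$. Take $\vartheta=c\eps$ with $c$ small. By \eqref{eq:ito}, $e^{-\vartheta S_m}$ is a supermartingale up to $\tau$. So the probability of an exit at the lower end is at most $e^{-\vartheta/4}\le1-\vartheta/8$. Before $\tau$ we also have
\[
\L\log(1+\vartheta S_m)\ge\frac{\eps\vartheta S_m}{2(1+\vartheta S_m)}\ge c\eps^2,
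\]
while $\log(1+\vartheta S_m)\le C/\eps$. Hence $\E\tau\le C\eps^{-3}$ and $\P(\tau>\eps^{-5})\le C\eps^2$. The required probability is at least $\vartheta/8-C\eps^2$.
\end{proof}

\begin{proof}[Proof of the last inequality in Theorem \ref{thm:main}]
Let $\theta=\Theta(a-)$ and fix $\delta>0$. We first prove the following claim.

\emph{Suppose that initially $S_m\ge1/2$ for some well $m$, and let $v=U(m)$. With probability at least $c\eps$, the following happens by time $e^{(\theta+5\delta)/\eps}$. If $v>0$, then $\sigma_v$ occurs. If $v=0$, then a state with $S_{m_*}\ge n_*/2$ for all $m_*\in\M_0$ is reached.}

By the definition of $\Theta(a-)$, every global minimum is joined to $m$ by a chain of wells $m=m_0,m_1,\dots$ such that
\[
J(m_{j-1},m_j)\le v+a+\theta
\]
and each $m_j$ is either viable at level $v$ or lower than $v$. If $v>0$, take one such chain and end it at its first well lower than $v$. If $v=0$, use the symmetry of $J$ to combine the chains into one that visits all global minima.

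By Lemma \ref{lem:fill}, with probability at least $c\eps$, either $m_0$ is filled or $\sigma_v$ occurs by time $\eps^{-5}$. Suppose that $m_{j-1}$ has been filled. Until $\sigma_v$, and outside a negligible event, $B_{m_{j-1}}$ then contains at least $n_{m_{j-1}}/2$ particles. At each of them $Q(\cdot,m_j)\le Q(m_{j-1},m_j)$, and
\[
\tfrac12n_{m_{j-1}}e^{-(Q(m_{j-1},m_j)+\delta)/\eps}=e^{(v+a-J(m_{j-1},m_j)-\delta+o(1))/\eps}\ge e^{-(\theta+2\delta)/\eps}.
\]
Divide time into blocks of length $T+\eps^{-5}$. By Lemmas \ref{lem:migrate} and \ref{lem:fill}, a block that starts in such a state has conditional probability at least $e^{-(\theta+3\delta)/\eps}$ of filling $m_j$ or containing $\sigma_v$. (If $U(m_j)<v$, then entering $W_{m_j}$ triggers $\sigma_v$.) The event that $e^{(\theta+4\delta)/\eps}$ consecutive blocks fail is negligible. The claim follows by induction along the chain.

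Now start from any state. By Lemmas \ref{lem:land}(i) and \ref{lem:migrate}, some $S_m$ reaches $1/2$ within time $T$ with probability at least $ce^{-\delta/\eps}$. Apply the claim. If $v>0$, the same two lemmas, applied at time $\sigma_v$, bring a particle to a strictly lower well with probability at least $ce^{-\delta/\eps}$. After at most $|\M|$ such rounds we arrive at $v=0$.

So from any state, with probability at least $e^{-C\delta/\eps}$, the system reaches a state with $S_{m_*}\ge n_*/2$ for all $m_*\in\M_0$ within time $e^{(\theta+6\delta)/\eps}$. Here $C$ depends only on $|\M|$. By repeated trials, such a state is reached with probability $1-o(1)$ before $T_1=e^{(\theta+(C+7)\delta)/\eps}$. By \eqref{eq:persist}, the state at time $T_1$ is seeded with probability $1-o(1)$. Proposition \ref{prop:equil} now gives
\begin{equation}\label{eq:upper}
D\big(\eps(T_1+s_\eps)\big)\to0 .
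\end{equation}
Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seed}]
Initially $S_m\ge\eps^{-3}/2$ for all $m\in\M_0$. Take $T_1$ as above for some fixed $\delta$. By \eqref{eq:persist}, the state is seeded throughout $[0,T_1]$ outside a negligible event. For $s_\eps\le s\le T_1+s_\eps$, apply Proposition \ref{prop:equil} from time $s-s_\eps$. For larger $s$, use \eqref{eq:upper} and the monotonicity of $D$.
\end{proof}

\section{Proofs for the faster birth-death process}\label{app:fast}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
By Theorem \ref{thm:seed}, it suffices to show that, with probability $1-o(1)$, a given $W_m$ contains at least $\eps^{-3}$ particles at $t=1$. We follow the population near a deterministic point that moves to $m$.

Let $A=4(d+2)$ and $f_0(y)=\exp(-A\sqrt{1+|y|^2})$. Then
\[
|\nabla f_0|\le Af_0,\qquad\Delta f_0\ge\Big(\frac{A^2|y|^2}{1+|y|^2}-Ad\Big)f_0 .
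\]
Let $f$ be the periodization of $f_0(\cdot/h)$. The average of $\sum_if(x_i(0)-y)$ over $y\in\T$ is at least $cNh^d$. So this sum is at least $h^{-4}$ at some point $y_0$. Let $y_t$ move along a shortest segment, at constant speed, from $y_0$ to $y_1=m$. Put $S=\sum_if(x_i-y_t)$.

Measure time in units of $h^2$ and length in units of $h$. Each particle then has generator $\Delta+\mathsf v\cdot\nabla$ with $|\mathsf v|\le1$, and $y_t$ has speed at most $1$. The birth-death rates are bounded, so $S$ is a count. By \eqref{eq:logker}, the growth rates in \eqref{eq:gen} satisfy
\[
g_i\ge-\frac{d+2}{|\log h|}\log K*\mu(x_i)-o(1)\ge-d(d+2)-o(1).
\]
Diffusion, drift and the motion of $y_t$ together change each term $f_0(y)$ of the periodization at relative rate at least $A^2\big(\frac{|y|^2}{1+|y|^2}-\frac14\big)$.

Suppose that $S\le h^{-4}$. If $x_i$ is at distance at least $h$ from $y_t$ in $\T$, this relative rate is at least $4(d+2)^2$ for every term. So particle $i$ contributes at least $f(x_i-y_t)$ to the drift of $S$. If $x_i$ is closer, the relative rate is at least $-4(d+2)^2$. In this case $K(x_i-x)\le Ch^{-d}f(x-y_t)$ for all $x$, and therefore
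\[
K*\mu(x_i)\le Ch^{-d}S/N\le Ch^{4d+10},\qquad g_i\ge4(d+2)^2+2(d+2)-o(1).
\]
Again particle $i$ contributes at least $f(x_i-y_t)$. Thus the drift of $S$ is at least $S$ whenever $S\le h^{-4}$.

By Lemma \ref{lem:trap}, $S\ge h^{-4}/2$ at $t=1$ outside a negligible event. Since $f\le C$, and $f(x-m)\le Ce^{-c/h}$ for $x\notin W_m$, the set $W_m$ then contains at least $ch^{-4}\ge\eps^{-3}$ particles.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
In the time $s=t/\eps$, each particle is copied at rate $o(1/\eps)$. Put $w=U-U(m)$ and $F=e^{w/2\eps}$. On $B_m$, \eqref{eq:exp} gives $LF/F\le C-\delta_0w/4\eps$. Deaths can only decrease $S_F$. So until a particle leaves $B_m$, the drift of $S_F$ is at most
\[
\eps^{-1}\sum_i\Big(o(1)-\frac{\delta_0}4w(x_i)\Big)F(x_i)\le Ne^{o(1/\eps)}=e^{o(1/\eps)},
\]
because only particles with $w(x_i)=o(1)$ contribute positively. Initially $S_F=N$, and at the first exit $S_F\ge e^{\delta_0/2\eps}$. By optional stopping, the probability of an exit before $s=e^{\delta_0/4\eps}$ tends to zero.
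\end{proof}

\end{document}
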